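# How Accurate Is Douglas–Rachford Splitting for Optimal Transport? A Sharp Rounding Error Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The DROT method of Mai, Lindbäck and Johansson solves optimal transport problems by Douglas–Rachford splitting. It is run in single precision, but its guarantees assume exact arithmetic. We determine how strongly it amplifies errors committed at every iteration. The worst-case root-mean-square factor from errors to residuals, over all costs, marginals and step sizes, is exactly $\cot(\theta/2)$. Here $\theta$ is the smallest angle between a matrix with zero marginals and a matrix supported on a spanning tree. For $m\le n$ points the factor has order $m\sqrt n$. The residual is a backward error, so DROT is backward stable however close the instance is to degeneracy. We also show that, above this error level, rounding hardly delays convergence. For $n$ equally weighted points and a plan stored with unit roundoff $u\le 1/(20n)$, the worst-case attainable relative accuracy is $\Theta(\min\{n^2u,\sqrt{nu}\})$. The amplification bounds extend to separable convex programs with linear constraints.

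## 1 Introduction

The discrete optimal transport (OT) problem between probability vectors $p\in\mathbb R^m$ and $q\in\mathbb R^n$, with cost matrix $C\ge0$, is

$$
\min_{X\ge 0}\ \langle C,X\rangle\quad\text{subject to}\quad X\mathbf 1_n=p,\quad X^\top\mathbf 1_m=q. \tag{1}
$$

Mai, Lindbäck and Johansson [1] solve it by a form of Douglas–Rachford (DR) splitting, called DROT, that updates one matrix and a few vectors. Two features of their work make the arithmetic important. The running time is dominated by memory traffic, so it pays to store this matrix in short words. Moreover, a main argument for the method is its observed reliability in single precision, where the Sinkhorn method often breaks down. Their theorems, however, concern exact arithmetic.

We therefore ask: *if DROT commits a small error at every iteration, how large can its residual remain?* It is not clear that any answer holds uniformly over the data. The iteration is not a contraction, it switches between exponentially many affine pieces, and it is arbitrarily slow on nearly degenerate instances. We show that the worst-case amplification depends only on $m$ and $n$, and that it equals the amplification of the worst affine piece.

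### 1.1 Related work

**Inexact fixed-point iterations.** DR converges under summable errors [3], and rates are known when the errors decay [4]. Rounding errors do neither. The closest general result is that of Bravo, Cominetti and Pavez-Signé [5]. For errors of size $\eta$ and iterates in a set of diameter $D$, it bounds the residual after $k$ steps by $O(D/\sqrt k+\eta\sqrt k)$. This is at best $O(\sqrt{D\eta})$, a loss of half the digits. For general convex problems the loss is real, as two lines meeting at a small angle show.

**Linear rates and finite precision.** A linear rate $r$ gives an error level of order $\eta/(1-r)$. Global linear rates for DR on linear programs rest on Hoffman constants [1, 6], and $r$ is not bounded away from one even on $2\times2$ transport problems. Jerez et al. [7] analyze ADMM in fixed-point arithmetic for the quadratic programs of predictive control. Rounding errors in linear stationary iterations are treated in [8, Chapter 17]. We know of no earlier global bound for DR on (1) that is linear in $\eta$ with a constant independent of the data.

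**Angles and condition numbers.** On two subspaces, DR acts by damped rotations through their principal angles [9], and our lower bounds use this picture. Our quantity $1/\sin\theta$ is the condition number $\bar\chi$ of Dikin, Stewart [10] and Todd [11]. Vavasis [13] used it in the stability analysis of linear equilibrium systems. Related quantities govern the complexity of the first-order method of Cole et al. [14] and the local rate of restarted PDHG on OT [15].

### 1.2 Contributions

- We find the exact worst-case amplification factor of DROT (Theorem 1). The bound is global and needs neither uniqueness nor nondegeneracy. It implies backward stability (Corollary 1).
- We bound each computed residual by a slightly earlier residual of the exact run, plus a rounding term. For a fixed relative delay, this term grows like $\sqrt{\log k}$, compared with $\sqrt k$ in [5] (Theorem 2).
- For the uniform marginals used in the benchmarks of [1], we determine the worst-case attainable accuracy up to absolute constants, and hence the number of bits that the plan needs (Theorem 3).

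DR is the proximal point method for a monotone operator that is generally not a subdifferential [3]. The main step of our analysis shows that, when the objective is separable, the inverse of this operator has bounded curl. Stokes' theorem then supplies an approximate potential.

## 2 Background

**Notation.** We assume $2\le m\le n$. The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for $m\times n$ matrices, and the operator norm for linear maps. For a sequence $(V_k)$, we put

$$
\operatorname{rms}(V)=\limsup_{K\to\infty}\Big(\frac1K\sum_{k=1}^K\|V_k\|^2\Big)^{1/2}.
$$

Let $L$ be the space of matrices with zero row and column sums, so that $L^\perp=\{\mu\mathbf 1^\top+\mathbf 1\nu^\top\}$. Let $P$ and $Q$ be the orthogonal projections onto $L$ and $L^\perp$. The entry $(QZ)_{ij}$ is the mean of row $i$ of $Z$, plus the mean of column $j$, minus the overall mean. The real matrices with marginals $p,q$ form the affine space $\mathcal X=X^\circ+L$, where $X^\circ=pq^\top$.

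**OT and optimality conditions.** By linear programming duality, a matrix $X\ge0$ is an optimal plan between its own marginals if and only if some $U\in L^\perp$ satisfies $U\le C$, with equality on the support of $X$.

**Douglas–Rachford splitting.** Fix a step size $\rho>0$. For a matrix $Y$, let

$$
X(Y)=[Y-\rho C]_+,\qquad W(Y)=Y-X(Y).
$$

The DR map of [1] is $T(Y)=Y+\mathsf P_{\mathcal X}(2X(Y)-Y)-X(Y)$, where $\mathsf P_{\mathcal X}$ is the projection onto $\mathcal X$. Its residual is $G(Y)=Y-T(Y)$. Writing $X=X(Y)$ and $W=W(Y)$, we have

$$
T(Y)=PX+QW+QX^\circ,\qquad G(Y)=Q(X-X^\circ)+PW. \tag{2}
$$

Both $X$ and $W$ are entrywise nondecreasing functions of $Y$. Hence

$$
\langle G(Y)-G(Y'),\,T(Y)-T(Y')\rangle=\langle X-X',\,W-W'\rangle\ge0. \tag{3}
$$

In particular, $T$ and $G$ are nonexpansive. The exact iterates $T^k(Y_0)$ have nonincreasing residual norms and converge to a fixed point [1, 2].

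**The spanning tree angle.** View matrix positions as edges of the complete bipartite graph, and let $\mathbb R^B$ be the space of matrices supported on an edge set $B$. This space is complementary to $L$ exactly when $B$ is a spanning tree. Define $\theta\in(0,\pi/2)$ and $\Gamma$ by

$$
\sin\theta=\min_{B\text{ spanning tree}}\ \min_{0\ne Z\in\mathbb R^B}\frac{\|QZ\|}{\|Z\|},\qquad \Gamma=\cot\frac\theta2. \tag{4}
$$

**Lemma 1.** *It holds that $m^2n/6\le\Gamma^2\le 8m^2n$.*

The proof is in Appendix B.

## 3 Douglas–Rachford splitting in finite precision

### 3.1 Error model

Besides the plan $X_k$, Algorithm 1 of [1] maintains vectors $a_k,b_k$ and a scalar $\alpha_k$. They affect the plan only through the matrix

$$
A_k=\tfrac1n(a_k-\alpha_k\mathbf 1)\mathbf 1^\top+\tfrac1m\mathbf 1(b_k-\alpha_k\mathbf 1)^\top\in L^\perp .
$$

In these terms, DROT starts from $A_0=Q(X_0-X^\circ)$ and performs

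$$
\begin{aligned}
Y_k&=X_k+A_k-Q(X_k-X^\circ),\\
X_{k+1}&=X(Y_k)+\Xi_k,\\
A_{k+1}&=A_k-Q(X_{k+1}-X^\circ)+\Theta_k .
\end{aligned} \tag{5}
$$

In exact arithmetic, $\Xi_k=\Theta_k=0$. For a computed run, the first line defines $Y_k$, and the other two define the local errors $\Xi_k$ and $\Theta_k$.

From (5) we get $QY_k=A_k+QX^\circ$ and $Y_{k+1}=(P-Q)X_{k+1}+QY_k+QX^\circ+\Theta_k$. Comparing with (2) gives

$$
Y_{k+1}=T(Y_k)+E_k,\qquad E_k=(P-Q)\Xi_k+\Theta_k. \tag{6}
$$

The map $P-Q$ is an isometry, so $\|E_k\|\le\|\Xi_k\|+\|\Theta_k\|$. Theorems 1 and 2 allow arbitrary $E_k$.

To discuss word length, we suppose that the vectors and intermediate results are kept in wide arithmetic, and that only the plan is rounded. The standard model of floating-point arithmetic [8], with unit roundoff $u$, then reads

$$
\Theta_k=0,\qquad |\Xi_k|\le u\,X(Y_k)\quad\text{entrywise}. \tag{7}
$$

**Measuring accuracy.** We measure progress by $V_k=G(Y_k)$. This residual controls the stopping criteria of the exact method [1, Appendix A]. It is also a backward error.

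**Lemma 2.** *For any $Y$, the matrix $X=X(Y)$ is an exactly optimal plan between its own marginals for the cost $\tilde C=C-PW(Y)/\rho$. Moreover,*

$$
\|G(Y)\|^2=\operatorname{dist}(X,\mathcal X)^2+\rho^2\|\tilde C-C\|^2,\qquad
\|X\mathbf 1-p\|\le\sqrt n\,\|G(Y)\|,\qquad \|X^\top\mathbf 1-q\|\le\sqrt m\,\|G(Y)\|.
$$

*Proof.* The matrix $\rho\tilde C-QW=[\rho C-Y]_+$ is nonnegative and vanishes on the support of $X$. Thus $U=QW/\rho$ certifies optimality. The identity follows from (2). The two inequalities follow from $X\mathbf 1-p=(Q(X-X^\circ))\mathbf 1$ and its analogue for columns. ∎

Under (7) with $u<1$, rounding preserves the support. The stored plan is then also optimal for $\tilde C$ between its own marginals.

### 3.2 Error bounds

We now state the main results. Upper bounds are proved in Appendix A, and lower bounds in Section 4.

**Theorem 1 (Amplification factor).** *Let $Y_k$ satisfy (6), and let $Y^\star$ be a fixed point of $T$. For every $K\ge1$,*

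$$
\sum_{k=1}^K\|V_k\|^2\le\Gamma^2\Big(\|Y_0-Y^\star\|^2+\sum_{k=0}^{K-1}\|E_k\|^2\Big).
$$

*In particular, $\operatorname{rms}(V)\le\Gamma\operatorname{rms}(E)$. Conversely, for all $m,n,\rho$ there is an instance such that every sufficiently small $\eta>0$ admits a run with $\|E_k\|=\eta$ and $\|V_k\|=\Gamma\eta$ for all $k$.*

Near-ties in the cost or the marginals can make DROT arbitrarily slow. By Theorem 1, they cannot raise the level at which its residual stalls above $\Gamma\eta$.

**Corollary 1 (Backward stability).** *Under (7), if $\Gamma u\sqrt n\le1/2$, then $\operatorname{rms}(V)\le2\Gamma u\|p\|$ for all $C,p,q,\rho$ and $X_0$.*

The next result concerns a single iterate.

**Theorem 2 (Delay of convergence).** *Let $Y_k$ satisfy (6), with $\|E_k\|\le\eta$ for $k<K$. Let $\bar V_k=G(T^k(Y_0))$ be the residuals of the exact run. For every integer $1\le\ell\le K$,*

$$
\|V_K\|^2\le\|V_{K-\ell}\|^2+\Gamma^2\eta^2(1+\log\ell), \tag{8}
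$$

$$
\|V_K\|\le\|\bar V_{K-\ell}\|+\Gamma\eta\Big(\frac{2K}{\ell}+\sqrt{1+\log\ell}\Big). \tag{9}
$$

Inequality (8) says that accuracy, once gained, is kept. Inequality (9) transfers any residual guarantee from exact to finite precision. For example,

$$
\|V_{2k}\|\le\|\bar V_k\|+\Gamma\eta\big(4+\sqrt{1+\log k}\big).
$$

**Other problems.** The upper bounds of Theorems 1 and 2 use only that each entry of $X(Y)$ is a nondecreasing, 1-Lipschitz function of the same entry of $Y$. They therefore hold for DR applied to any separable closed proper convex function on any affine space $X^\circ+L\subseteq\mathbb R^N$. Theorem 1 requires a fixed point to exist. In (4), the sets $B$ now index all coordinate subspaces complementary to $L$, and we set $\theta=\pi/2$ if $L=\mathbb R^N$. This covers linear programs in standard form, basis pursuit, and the quadratically regularized OT problems treated in [18].

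In this generality the logarithm is necessary. Let $L=\mathbb R^N$, so that $\Gamma=1$, and let $T$ be soft thresholding at level $\eta/2$. Start at zero. For $i=N,\dots,1$ in turn, add the error $\eta$ to coordinate $i$ during $2^{i-1}$ steps. After $K=2^N-1$ steps all coordinates equal $\eta$, and $\|V_K\|=\frac\eta2\sqrt{\log_2(K+1)}$.

### 3.3 Word length

We now take $m=n$, $p=q=\mathbf 1/n$ and $X_0=pq^\top$, as in the benchmarks of [1]. By Lemma 2, the quantity $n\|V_k\|$ bounds the relative Euclidean error in each marginal. For fixed $\rho$, define the worst-case attainable accuracy

$$
\operatorname{acc}(n,u)=\sup\ n\cdot\operatorname{rms}(V).
$$

The supremum runs over all costs $C\ge0$ and all errors satisfying (7).

**Theorem 3 (Attainable accuracy).** *For $n\ge3$ and $0<u\le1/(20n)$,*

$$
\tfrac1{60}\min\{n^2u,\sqrt{nu}\}\ \le\ \operatorname{acc}(n,u)\ \le\ 6\min\{n^2u,\sqrt{nu}\}.
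$$

The two regimes meet at $n^3u=1$. This is $n=256$ in single precision and $n\approx2\times10^5$ in double precision. To guarantee an accuracy $\epsilon<1/400$ in the model (7),

$$
\log_2(n/\epsilon)+\log_2\min\{n,1/\epsilon\}+O(1)
$$

significand bits are necessary and sufficient.

Stochastic rounding [17] makes the errors unbiased. A standard variance computation then gives a smaller bound.

**Proposition 1 (Unbiased rounding).** *In the same setting, assume (7), $u\le1/(2\sqrt n)$ and $\mathbb E[\Xi_k\mid Y_0,\dots,Y_k]=0$. Then*

$$
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\,(n\|V_k\|)^2\le4nu^2.
$$

Thus $\log_2(\sqrt n/\epsilon)+O(1)$ bits suffice in mean square when the plan is rounded stochastically.

## 4 Worst-case instances

This section proves the lower bounds. In both constructions, the errors cancel the damping of a slow oscillation.

**A spanning tree attains the factor $\Gamma$.** Let $B$ and a unit matrix $Z$ attain the minimum in (4), and let $P_B$ be the orthogonal projection onto $\mathbb R^B$. Choose $X^\star\ge0$ with support $B$ and total mass one, and let $p,q$ be its marginals. Let $C$ be zero on $B$ and one elsewhere. Near $X^\star$ we have $X(Y)=P_BY$. By (2), for small $H$,

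$$
T(X^\star+H)=X^\star+\tfrac12\big(I+(2P-I)(2P_B-I)\big)H.
$$

Minimality gives $P_BQZ=\sin^2\theta\,Z$. Hence the plane spanned by $PZ$ and $QZ$ is invariant under $P$ and $P_B$. Identify it with $\mathbb C$ by sending $PZ/\cos\theta$ to $1$ and $QZ/\sin\theta$ to $\mathrm i$.

The reflections $2P-I$ and $2P_B-I$ become $w\mapsto\bar w$ and $w\mapsto e^{2\mathrm i\theta}\bar w$. The linear part of $T$ is therefore multiplication by $\cos\theta\,e^{-\mathrm i\theta}$. For small $a>0$, the sequence $Y_k=X^\star+ae^{-\mathrm ik\theta}$ satisfies (6) with

$$
\|E_k\|=a(1-\cos\theta),\qquad\|V_k\|=a\sin\theta=\Gamma\|E_k\|.
$$

This proves the converse in Theorem 1.

**A travelling wave attains the bound of Theorem 3.** Take indices modulo $n$. Let $B$ be the cycle whose edge number $2i$ is $(i,i)$ and whose edge number $2i+1$ is $(i,i+1)$. Let $\rho C$ be zero on $B$ and $1/n$ elsewhere. For the step size $\rho=1/n$ used in [1], this means $\max_{ij}C_{ij}=1$. Let $X^\star$ equal $1/(2n)$ on $B$ and zero elsewhere.

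Put $\lambda_h=\frac4n\sin^2\frac{\pi h}{2n}$. We will choose $h\in\{1,\dots,n-1\}$ and $a\in(0,1]$ so that $\lambda=\lambda_h$ satisfies $\lambda\le1/2$ and $a\lambda\le u/2$. Let $Z$ be the complex matrix supported on $B$ whose entry on edge $t$ is

$$
Z_t=\frac a{4n}(-1)^te^{\mathrm i\pi ht/n}.
$$

Its entries sum to zero. Its row and column sums are the numbers $Z_t+Z_{t+1}$, each of modulus $\frac{a}{4n}\sqrt{n\lambda}$. Therefore

$$
(QZ)_t=\frac{Z_{t-1}+2Z_t+Z_{t+1}}n=\lambda Z_t\ \text{ on }B,\qquad |QZ|\le\tfrac12\sqrt\lambda\,n^{-3/2}\ \text{ entrywise}.
$$

Choose $\zeta$ on the unit circle with $|1-\zeta|^2=\lambda/(1-\lambda)$, and set $\gamma=\zeta/(1-\zeta)$. Then $\lambda\gamma=(1-\lambda)(\zeta-1)$ and $|\gamma-1|\le2/\sqrt\lambda$. Define

$$
X_k=X^\star+\operatorname{Re}(\zeta^kZ),\qquad A_k=\operatorname{Re}(\gamma\zeta^kQZ). \tag{10}
$$

The last line of (5) holds with $\Theta_k=0$, and $Y_k=X_k+\operatorname{Re}((\gamma-1)\zeta^kQZ)$. Off $B$ we have $Y_k\le n^{-3/2}<\rho C$. On $B$, the identity for $\lambda\gamma$ gives

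$$
X(Y_k)=X^\star+(1-\lambda)\operatorname{Re}(\zeta^{k+1}Z)\ge\frac1{4n},\qquad \Xi_k=\lambda\operatorname{Re}(\zeta^{k+1}Z).
$$

Hence $|\Xi_k|\le a\lambda X(Y_k)\le\frac u2X(Y_k)$, so (7) holds. The matrix $H=\operatorname{Re}(\zeta^{k+1}Z)$ satisfies $\|H\|=a/(4\sqrt n)$ and $\|QH\|^2=\langle H,QH\rangle=\lambda\|H\|^2$. It follows that

$$
n\|V_k\|\ge n\operatorname{dist}(X(Y_k),\mathcal X)\ge a\sqrt{n\lambda}/8. \tag{11}
$$

There are two cases.

- If $u\le2\lambda_1$, take $h=1$ and $a=u/(2\lambda_1)$. Since $\lambda_1\le\pi^2/n^3<1/2$, the right side of (11) is at least $n^2u/51$.
- If $u>2\lambda_1$, take $a=1$ and the largest $h\le n-1$ with $2\lambda_h\le u$. Since $2\lambda_n>u$ and $\lambda_{h+1}\le4\lambda_h$, we have $\lambda_h>u/8$. The right side of (11) is at least $\sqrt{nu}/23$.

In the second case the errors need not be contrived. Subtracting $\lambda/(2n)$ from every entry of $A_k$ gives $X(Y_k)=(1-\lambda)X_{k+1}$. A constant relative bias thus sustains the same wave.

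**Reaching the wave from $pq^\top$.** We first reach it from $X^\star$. Let $s_k=0$ for $k\le0$, and let $s_k$ rise to $1$ in finitely many increments of size at most $\delta$. Replace (10) by

$$
X_k=X^\star+\operatorname{Re}\big(\gamma(s_{k-1}\zeta^{k-1}-s_k\zeta^k)Z\big),\qquad A_k=s_k\operatorname{Re}(\gamma\zeta^kQZ).
$$

Then $Y_0=X^\star$, $\Theta_k=0$, and the run eventually equals (10). Uniformly in $k$, the matrices $Y_k$ and $\Xi_k$ are within $O(\delta)$ of those of the wave with amplitude $s_ka$. For small $\delta$, the errors are therefore supported on $B$ and satisfy (7) there with a uniform margin.

Now apply the same errors from any state within $\delta$ of $X^\star$. By nonexpansiveness, all states and residuals change by at most $\delta$, so (7) still holds for small $\delta$.

It remains to check that the exact run from $pq^\top$ converges to $X^\star$. Its limit $Y^\star$ is invariant under the symmetries $(i,j)\mapsto(i+1,j+1)$ and $(i,j)\mapsto(-i,1-j)$, which act transitively on $B$. The optimal plan $X(Y^\star)$ is supported on $B$, so it equals $X^\star$. The matrix $W(Y^\star)\in L^\perp$ vanishes on the connected spanning graph $B$, so it is zero.

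We may thus commit no errors until the state is within $\delta$ of $X^\star$, and then start the wave. Taking $\delta$ small proves the lower bound in Theorem 3.

## 5 Conclusions

DROT is backward stable, and its worst-case amplification factor is the explicit number $\cot(\theta/2)$. Switching between supports adds nothing to the worst amplification on a single spanning tree. With uniform marginals, the attainable accuracy is of order $n^2u$ for $n^3u\le1$ and of order $\sqrt{nu}$ beyond that, while unbiased rounding achieves $O(\sqrt n\,u)$.

Two questions remain open. Our lower bound holds in the standard model (7), and we have not shown that round-to-nearest realizes it. We also do not know whether the logarithm in Theorem 2 can be removed for transport problems.

## Appendix A. Proofs of the error bounds

We begin with two lemmas. Identify matrices with vectors in $\mathbb R^N$, and write $X(Y)_i=\pi_i(Y_i)$, where each $\pi_i$ is nondecreasing and 1-Lipschitz. For any such functions, (2) defines maps $T$ and $G$ that satisfy (3).

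We use the following known property of weighted least squares [12]. Let $H$ be a positive diagonal matrix, and let $\Pi$ be the projection onto $L$ that is orthogonal for the inner product $\langle\cdot,H\cdot\rangle$. Then $\Pi$ is a convex combination of the projections $\Pi_B$ onto $L$ along $\mathbb R^B$, where $\mathbb R^B$ ranges over the coordinate subspaces complementary to $L$.

**Lemma 3 (Bounded curl).** *Suppose that each $\pi_i$ is smooth, with $\varepsilon\le\pi_i'\le1-\varepsilon$ for some $\varepsilon>0$. Then $G$ is a diffeomorphism of $\mathbb R^N$, the map $F=T\circ G^{-1}$ is monotone, and its Jacobian satisfies*

$$
\|F'-F'^\top\|\le2\cot\theta\quad\text{everywhere}.
$$

*Proof.* Let $D=\operatorname{diag}(\pi_i'(Y_i))$ and $H=(I-D)D^{-1}$. For a direction $y$, put $x=Dy$. By (2),

$$
G'y=Qx+PHx,\qquad T'y=Px+QHx.
$$

Thus $\langle G'y,y\rangle=\|G'y\|^2+\langle x,Hx\rangle\ge\varepsilon^2\|y\|^2$. So $G$ is smooth and strongly monotone, hence a diffeomorphism. Monotonicity of $F$ is (3).

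Let the columns of $\Omega$ form a basis of $L$, and put $\Sigma=\Omega(\Omega^\top H\Omega)^{-1}\Omega^\top$. Then $\Pi=\Sigma H$. For $v=G'y$ we have $Qv=Qx$ and $\Sigma v=\Sigma Hx=Px+\Pi Qv$. Hence

$$
Px=\Sigma v-\Pi Qv,\qquad x=\Sigma v+(I-\Pi)Qv.
$$

Substituting into $F'v=Px+QHx$ gives

$$
F'=\Sigma+Q(H-H\Sigma H)Q+(\Pi Q)^\top-\Pi Q.
$$

The first two terms are symmetric. Since $\Pi Q=P\Pi Q$, the last two are the off-diagonal blocks with respect to $L\oplus L^\perp$. Therefore $\|F'-F'^\top\|=2\|\Pi Q\|$.

For $U\in L^\perp$, the vector $Z=U-\Pi_BU$ lies in $\mathbb R^B$ and has $QZ=U$ and $PZ=-\Pi_BU$. By (4), $\|\Pi_BU\|\le\cot\theta\,\|U\|$. Taking convex combinations gives $\|\Pi Q\|\le\cot\theta$. ∎

From now on, put $\tau=(\Gamma^2-1)/2$ and $R_k=\|V_k\|^2$.

**Lemma 4 (Dissipation).** *Let $\bar Y,Y_j,\dots,Y_K$ be any points. Put $\bar V=G(\bar Y)$, $V_k=G(Y_k)$ and $E_k=Y_{k+1}-T(Y_k)$. Then*

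$$
\sum_{k=j+1}^K\big(R_k-\|\bar V\|^2\big)+\tau(R_K-R_j)\le\Gamma^2\sum_{k=j}^{K-1}\|E_k\|^2+2\langle V_j-\bar V,\,T(Y_j)-T(\bar Y)\rangle. \tag{12}
$$

*Proof.* For fixed points $\bar Y,Y_j,\dots,Y_K$, both sides are continuous under pointwise convergence of the functions $\pi_i$. We can approximate $\pi_i$ by mollifying it, multiplying by $1-2\varepsilon$, and adding $\varepsilon$ times the identity. We may therefore assume the hypotheses of Lemma 3.

Define

$$
\Phi(V)=\int_0^1\big\langle F(\bar V+t(V-\bar V)),\,V-\bar V\big\rangle\,dt,\qquad \Lambda(V)=\langle F(V),V-\bar V\rangle-\Phi(V).
$$

The integrand is nondecreasing in $t$, so

$$
0\le\Lambda(V)\le\langle F(V)-F(\bar V),\,V-\bar V\rangle. \tag{13}
$$

Fix $k$, and write

$$
M=\tfrac12(V_k+V_{k+1}),\qquad\Delta=\tfrac12(V_{k+1}-V_k),\qquad \tilde M=M-\bar V.
$$

Apply Stokes' theorem to the triangle parametrized by $\bar V+s(V_k-\bar V)+t(V_{k+1}-\bar V)$, where $s,t\ge0$ and $s+t\le1$. With $J=F'-F'^\top$, it gives

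$$
\Phi(V_k)+\int_{[V_k,V_{k+1}]}\langle F(V),dV\rangle-\Phi(V_{k+1})=\iint\big\langle J(\tilde M-\Delta),\,\tilde M+\Delta\big\rangle\,ds\,dt.
$$

Since $J$ is skew, the integrand on the right is $2\langle J\tilde M,\Delta\rangle$. The parameter domain has area $1/2$, so Lemma 3 bounds the right side by $2\cot\theta\,\|\tilde M\|\|\Delta\|$. By monotonicity, the line integral is at least $\langle F(V_k),V_{k+1}-V_k\rangle$. Writing $\Lambda_k=\Lambda(V_k)$, we obtain

$$
\Lambda_{k+1}-\Lambda_k\le\big\langle F(V_{k+1})-F(V_k),\,\tilde M+\Delta\big\rangle+2\cot\theta\,\|\tilde M\|\|\Delta\|.
$$

Now $F(V_{k+1})-F(V_k)=T(Y_{k+1})-T(Y_k)=E_k-M-\Delta$. By monotonicity, this vector has nonnegative inner product with $\Delta$. Since $\Gamma\ge1$ and $2\cot\theta=\Gamma-\Gamma^{-1}$, it follows that

$$
2(\Lambda_{k+1}-\Lambda_k)\le2\big\langle E_k-M-\Delta,\ \tilde M+\Gamma^2\Delta\big\rangle+2(\Gamma-\Gamma^{-1})\|\tilde M\|\|\Delta\|.
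$$

Young's inequality gives

$$
\begin{aligned}
2\langle E_k,\tilde M+\Gamma^2\Delta\rangle&\le\Gamma^2\|E_k\|^2+\Gamma^{-2}\|\tilde M\|^2+2\langle\tilde M,\Delta\rangle+\Gamma^2\|\Delta\|^2,\\
2(\Gamma-\Gamma^{-1})\|\tilde M\|\|\Delta\|&\le(1-\Gamma^{-2})\|\tilde M\|^2+(\Gamma^2-1)\|\Delta\|^2 .
\end{aligned}
$$

Substitute these bounds, and use $\|\tilde M\|^2-2\langle\tilde M,M\rangle=\|\bar V\|^2-\|M\|^2$ and $4\langle M,\Delta\rangle=R_{k+1}-R_k$. The result is

$$
\begin{aligned}
2(\Lambda_{k+1}-\Lambda_k)&\le\Gamma^2\|E_k\|^2+\|\bar V\|^2-\|M\|^2-\|\Delta\|^2-2\Gamma^2\langle M,\Delta\rangle\\
&=\Gamma^2\|E_k\|^2+\|\bar V\|^2-R_{k+1}-\tau(R_{k+1}-R_k).
\end{aligned}
$$

Summing over $k=j,\dots,K-1$ and applying (13) to $\Lambda_j$ and $\Lambda_K$ proves (12). ∎

### A.1 Proofs of Theorem 1 and Corollary 1

Apply (12) with $j=0$ and $\bar Y=Y^\star$, so that $\bar V=0$. We have $Y_0-Y^\star=V_0+(T(Y_0)-Y^\star)$. By (3), both $R_0$ and $2\langle V_0,T(Y_0)-Y^\star\rangle$ are at most $\|Y_0-Y^\star\|^2$. The upper bound follows from $\tau+1\le\Gamma^2$. The converse was proved in Section 4.

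A nonnegative matrix satisfies $\|X\|\le\|X\mathbf 1\|$. Under (7), Lemma 2 therefore gives

$$
\|X(Y_k)\|\le\|p\|+\sqrt n\|V_k\|,\qquad\|E_k\|\le u\big(\|p\|+\sqrt n\|V_k\|\big). \tag{14}
$$

Let $\beta_K=(K^{-1}\sum_{k=1}^KR_k)^{1/2}$. Theorem 1 and the triangle inequality yield

$$
\beta_K\le\Gamma u\big(\|p\|+\sqrt n\,\beta_K\big)+O(K^{-1/2}). \tag{15}
$$

If $\Gamma u\sqrt n\le1/2$, rearranging proves the corollary. ∎

### A.2 Proof of Theorem 2

We adapt the suffix averaging argument of Shamir and Zhang [16]. For $0\le j<K$, let

$$
\Psi_j=\frac{\sum_{k=j+1}^KR_k+\tau R_K}{K-j+\tau},
$$

so that $\Psi_{K-1}=R_K$. Taking $\bar Y=Y_j$ in (12) gives $\Psi_j\le R_j+\Gamma^2\eta^2$. Hence, for $1\le j<K$,

$$
\Psi_j-\Psi_{j-1}=\frac{\Psi_j-R_j}{K-j+1+\tau}\le\frac{\Gamma^2\eta^2}{K-j+1}.
$$

Summing these increments gives

$$
R_K\le\Psi_j+\Gamma^2\eta^2\log(K-j)\qquad(0\le j<K). \tag{16}
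$$

The choice $j=K-\ell$ proves (8).

To prove (9), let $\bar Y_k=T^k(Y_0)$ and $d_k=\|Y_k-\bar Y_k\|$. Nonexpansiveness gives $d_k\le k\eta$. Put

$$
\sigma_k=d_k^2-\|T(Y_k)-T(\bar Y_k)\|^2=\|V_k-\bar V_k\|^2+2\langle V_k-\bar V_k,\,T(Y_k)-T(\bar Y_k)\rangle.
$$

Both terms on the right are nonnegative by (3). From (6),

$$
d_{k+1}^2\le d_k^2-\sigma_k+(2k+1)\eta^2,
$$

and so $\sum_{k<K}\sigma_k\le K^2\eta^2$.

At least $\ell/2$ integers $t$ satisfy $\ell/2\le t\le\ell$. For one of them, the index $j=K-t$ has

$$
\sigma_j\le2K^2\eta^2/\ell\le t\omega^2,\qquad\text{where }\omega=2K\eta/\ell.
$$

Apply (12) with $\bar Y=\bar Y_j$, and use $R_j-\|\bar V_j\|^2\le2\sqrt{\sigma_j}\,\|\bar V_j\|+\sigma_j$. This gives

$$
(t+\tau)\big(\Psi_j-\|\bar V_j\|^2\big)\le t\Gamma^2\eta^2+2\tau\sqrt t\,\omega\|\bar V_j\|+(\tau+1)t\omega^2.
$$

Since $2\sqrt{\tau t}\le t+\tau$ and $\tau+1\le\Gamma^2$, we conclude that

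$$
\Psi_j\le\big(\|\bar V_j\|+\Gamma\omega\big)^2+\Gamma^2\eta^2.
$$

Insert this into (16), take square roots, and use $\|\bar V_j\|\le\|\bar V_{K-\ell}\|$. This proves (9). ∎

### A.3 Proofs of Theorem 3 and Proposition 1

Only the upper bound of Theorem 3 remains. Let $Y^\star$ be a fixed point, and put $X^\star=X(Y^\star)$ and $S^\star=\rho C-W(Y^\star)$. For a given $k$, put

$$
X=X(Y_k),\quad S=\rho C-W(Y_k),\quad v_k=n\|V_k\|,\quad D_k=\|Y_k-Y^\star\|.
$$

The matrices $X,S,X^\star,S^\star$ are nonnegative, and $\langle X,S\rangle=\langle X^\star,S^\star\rangle=0$. By (3),

$$
\langle V_k,T(Y_k)-Y^\star\rangle=\langle X-X^\star,S^\star-S\rangle\ge\langle X,S^\star\rangle.
$$

Consequently,

$$
\|T(Y_k)-Y^\star\|^2\le D_k^2-\|V_k\|^2-2\langle X,S^\star\rangle. \tag{17}
$$

From (2) we also have

$$
(P-Q)(T(Y_k)-Y^\star)=P(X-X^\star+V_k)+S-S^\star.
$$

Under (7), $\langle S,\Xi_k\rangle=0$ and $|\langle S^\star,\Xi_k\rangle|\le u\langle S^\star,X\rangle$. By (14) and $\|X^\star\|\le n^{-1/2}$,

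$$
\|X-X^\star+V_k\|\le\frac{2(1+v_k)}{\sqrt n},\qquad\|\Xi_k\|\le\frac{u(1+v_k)}{\sqrt n}.
$$

Now expand $D_{k+1}^2=\|T(Y_k)-Y^\star+(P-Q)\Xi_k\|^2$. Since $u\le1$, the last term of (17) absorbs the contribution of $S^\star$. We obtain

$$
v_k^2\le n^2(D_k^2-D_{k+1}^2)+5nu(1+v_k)^2.
$$

As $nu\le1/20$, the last term is at most $10nu+v_k^2/2$. Summing over $k$ gives

$$
n\operatorname{rms}(V)\le\sqrt{20nu}\le1.
$$

Inserting this into (15), with $\|p\|=n^{-1/2}$ and $\Gamma^2\le8n^3$, gives

$$
n\operatorname{rms}(V)\le\sqrt8\,n^2u\,\big(1+n\operatorname{rms}(V)\big)\le6n^2u.
$$

These two bounds complete the proof of Theorem 3.

For Proposition 1, the cross term in $D_{k+1}^2$ has mean zero. Thus (17) gives

$$
\mathbb Ev_k^2\le n^2\,\mathbb E(D_k^2-D_{k+1}^2)+nu^2\,\mathbb E(1+v_k)^2.
$$

The last term is at most $2nu^2+\mathbb Ev_k^2/2$, and summing proves the claim. ∎

## Appendix B. The size of the amplification factor

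We prove Lemma 1. For a spanning tree $B$, the bijection $Q:\mathbb R^B\to L^\perp$ has adjoint $P_B:L^\perp\to\mathbb R^B$. The two maps have the same singular values, so

$$
\frac1{\sin^2\theta}=\max_B\ \max_{0\ne U\in L^\perp}\frac{\|U\|^2}{\|P_BU\|^2}.
$$

Each entry $U_{ij}=\mu_i+\nu_j$ is the alternating sum of the entries of $U$ along the tree path from row $i$ to column $j$. This path has at most $2m-1$ edges. The Cauchy–Schwarz inequality gives $1/\sin^2\theta\le2m^2n$.

For the reverse bound, let $B$ consist of the edges $(i,i)$ and $(i+1,i)$ for $i<m$, together with $(m,j)$ for $j\ge m$. Take $U_{ij}=i-\min\{j+\frac12,m\}$. Then $\|P_BU\|^2=(m-1)/2$, while every column of $U$ has squared norm at least $m(m^2-1)/12$. Hence $1/\sin^2\theta\ge m^2n/6$.

Finally, $\Gamma=(1+\cos\theta)/\sin\theta$ lies between $1/\sin\theta$ and $2/\sin\theta$. ∎
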